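# When Does ALMA Solve Its Least Squares Problem? A Sharp Sparsity Threshold for Alternating Minimization in Mixture Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ALMA of Fan, Pensky, Yu and Zhang fits the Mixture Multilayer Stochastic Block Model by alternating minimization of a least squares criterion, with no regularization. This paper asks whether the algorithm succeeds because it minimizes that criterion. For sparse networks the answer is no. With $n$ nodes, polynomially many layers $L$ and edge density $p$, the global minimizer breaks down at $p\asymp 1/(n\sqrt L)$. The algorithm, started from a rough partition of the layers, converges to a consistent *local* minimizer down to $p\asymp (nL)^{-1}\sqrt{\log n/\log\log n}$, provided each layer has enough edges. We find the exact constant in this second threshold. Below it, ALMA leaves the truth within two iterations and never returns, even if it is started from the true partition.

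## 1 Introduction

A collection of networks on a common set of nodes often splits into a few groups, each with its own communities. Brain networks of patients and of controls are a standard example. The Mixture Multilayer Stochastic Block Model (MMLSBM) of Jing et al. (2021) describes such data. It is most useful when a single layer is too sparse to reveal its communities, so that layers must be pooled.

Fan et al. (2021) proposed a least squares estimator for this model, and an alternating minimization algorithm, ALMA, to compute it. Their guarantee requires $p\gtrsim \log(n+L)/(n+L)$. For $L\le n$, this means that every layer already has logarithmic degrees. They suspected that the condition was an artifact of the proof. The methods known to work in sparser networks truncate rows of the iterates or split the sample (Jing et al., 2021; Lyu et al., 2023). ALMA does neither.

Behind this lies a question that does not seem to have been raised: *is the least squares solution what ALMA computes, and is it what one should want?* This paper makes three contributions.

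First, we show that the criterion has a threshold at $n\sqrt L\,p\asymp1$. Below it, every global minimizer is far from the truth, and there are starting points arbitrarily close to the truth from which ALMA fails. Hence no convergence theorem that is uniform over a neighborhood of the truth, as that of Fan et al. (2021) is, can hold there.

Second, we show that ALMA nevertheless works at much lower densities. If it starts from a rough partition that does not depend on the noise, it never meets the directions in which the criterion is misleading. This holds even when the degree of a node, summed over all layers, is far below $\log n$.

Third, we find exactly where the algorithm stops working. The smallest nonzero singular value of each pooled group of layers must exceed $\sqrt{2\log n/\log\log n}$.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 compares them with earlier work. Proofs are in Section 6, Appendix.

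## 2 Model framework

The layers $[L]=\{1,\dots,L\}$ are partitioned into groups $\mathcal S_1,\dots,\mathcal S_M$ of sizes $L_m$. Group $m$ has a membership matrix $\Theta_m\in\{0,1\}^{n\times K_m}$ and a symmetric connectivity matrix $pB_m^0$. For $l\in\mathcal S_m$, put $P_l=p\,\Theta_mB^0_m\Theta_m^T$. We observe symmetric matrices $A_l$ whose entries $A_l(i,j)$, $i\le j$, $l\in[L]$, are independent Bernoulli variables with means $P_l(i,j)$.

The unknowns are the $L\times M$ matrix $W_*$ with columns $w_{*m}=L_m^{-1/2}\mathbf 1_{\mathcal S_m}$, and the tensor $Q_*$ with slices $Q_{*m}=\sqrt{L_m}\,p\,\Theta_mB_m^0\Theta_m^T$. Let $\Pi_{*m}$ be the projector onto the range of $Q_{*m}$, and let $\sigma_m$ be the $K_m$-th singular value of $Q_{*m}$.

### 2.1 Notations

For a matrix $Y$, we write $Y_i$ for its $i$-th row, $\|Y\|$ and $\|Y\|_F$ for its operator and Frobenius norms, and $\|Y\|_{2,\infty}=\max_i\|Y_i\|$. For a tensor $B$ with slices $B_l$, put
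$$B(x)=\sum_lx_lB_l,\qquad \|B\|=\max_{\|x\|=1}\|B(x)\|,$$
and let $B\times Q$ be the matrix with entries $\langle B_l,Q_m\rangle$. Let $\Delta=A-P$, $\bar A=\sum_lA_l$ and $\deg(i)=\sum_j\bar A(i,j)$.

Three scales govern the problem:
$$D=nLp,\qquad d=n^2p,\qquad \theta=n\sqrt L\,p .$$
Up to constants, they are the total degree of a node, the number of edges in a layer, and $\|Q_*\|_F$. We often use
$$\theta=\frac{D}{\sqrt L},\quad \theta^2=npD=\frac{dD}{n},\quad \|P(x)\|_F\le\theta\|x\|,\quad \|A(x)\|\le\|x\|_\infty\|\bar A\|. \tag{2.1}$$
The last inequality holds because $A$ is nonnegative. Finally, set
$$\Lambda=\min_m\sqrt{L_m}\,\sigma_m,\qquad \tau_n=\sqrt{\frac{2\log n}{\log\log n}},\qquad \omega=1+\frac{\log n}{D}.$$
Thus $\Lambda$ is the smallest nonzero singular value among the pooled matrices $\sum_{l\in\mathcal S_m}P_l$. We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ do not depend on $n$, $L$, $p$ or the iteration.

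## 3 The algorithm and its criterion

The least squares problem of Fan et al. (2021) is
$$\min_{Q,W}\ \sum_l\Big\|A_l-\sum_mW(l,m)Q_m\Big\|_F^2\quad\text{s.t.}\quad W^TW=I_M,\ \ Q_m=Q_m^T,\ \ \operatorname{rank}Q_m\le K_m. \tag{3.1}$$
The criterion equals $\|A\|_F^2-2\langle W,A\times Q\rangle+\|Q\|_F^2$. For fixed $W$ with columns $w_m$, it is minimized by the tensor $Q(W)$ whose $m$-th slice keeps the $K_m$ eigenvalues of $A(w_m)$ of largest modulus. For fixed $Q$, it is minimized by the polar factor $\Pi_o(G)=G(G^TG)^{-1/2}$ of $G=A\times Q$. ALMA iterates
$$Q^{(t+1)}=Q(W^{(t)}),\qquad W^{(t+1)}=\Pi_o(A\times Q^{(t+1)})=:\Phi_A(W^{(t)}). \tag{3.2}$$
If a minimizer is not unique, any fixed measurable rule may be used to choose one.

We have $\|Q(W)\|_F=\max_Q\langle W,A\times Q\rangle/\|Q\|_F$, the maximum being over feasible $Q$. Therefore, with $\|\cdot\|_{\rm nuc}$ the nuclear norm,
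$$\|Q^{(t+1)}\|_F\ \ge\ \frac{\|A\times Q^{(t)}\|_{\rm nuc}}{\|Q^{(t)}\|_F}\ \ge\ \|Q^{(t)}\|_F,\qquad t\ge2. \tag{3.3}$$

We need two definitions. An **$h$-start** is a matrix $W^{(1)}=Z(Z^TZ)^{-1/2}$, where $Z$ is a clustering matrix, nonrandom or independent of $A$, that assigns all but at most $hL$ layers to their true group. In particular, $W_*$ is an $h$-start.

A pair $(Q,W)$ is **$R$-collapsed** if
$$\|Q\|_F\ge R\|Q_*\|_F,\qquad \|Q\times Q_*\|_F\le \frac{\|Q\|_F\|Q_*\|_F}{R},\qquad \sigma_{\min}(W_*^TW)\le \frac1R .$$
For large $R$, this says that $Q$ is much too large and nearly orthogonal to all true slices, and that the span of $W$ misses a direction of $W_*$. No rescaling, relabeling or rotation repairs such a pair.

## 4 Theoretical guarantees

### 4.1 Assumptions

Let $\mathcal L_1$ be the space of tensors $Q$ with $(I-\Pi_{*m})Q_m(I-\Pi_{*m})=0$ for all $m$. Let $\mathcal L_2$ be the space of tensors with slices $\sum_kY(k,m)Q_{*k}$, where $Y$ is skew-symmetric. As in Fan et al. (2021), $\kappa_H$ is the norm of the product of the orthogonal projectors onto $\mathcal L_2$ and $\mathcal L_1$. We let $n\to\infty$, with $M\ge2$, $K_1,\dots,K_M$ and $c_0,\delta>0$ fixed.

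**(A1)** $\kappa_H\le1-c_0$, and the condition number of $\Sigma=Q_*\times Q_*$ is at most $1/c_0$.

**(A2)** $L_m\ge c_0L$, every community has at least $c_0n$ nodes, the entries of $B^0_m$ lie in $[c_0,1]$, and $\sigma_{\min}(B_m^0)\ge c_0$.

**(A3)** $n^\delta\le L\le n^{2-\delta}$.

**(A4)** $\omega^{-1}\log(d/\log n)\to\infty$.

Assumptions (A1) and (A2) are those of Fan et al. (2021), with bounded parameters and positive connectivities. They give $\sigma_m\asymp\theta$, $\Lambda\asymp D$ and $c\theta^2I\preceq\Sigma\preceq\theta^2I$.

Assumption (A4) asks for enough edges in each layer, and implies $D\to\infty$. If $L\le n^{1-\delta}$, it is equivalent to $D\to\infty$. If $D\ge c\log n$, it is equivalent to $d/\log n\to\infty$.

### 4.2 The threshold of the algorithm

**Theorem 1.** *Let (A1)–(A4) hold and fix $\gamma_0\in(0,1)$. There is a constant $h>0$ such that ALMA, run from any given $h$-start, behaves as follows.*

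*(a) If $\Lambda\ge(1+\gamma_0)\tau_n$, then w.h.p. the iterates converge to a local minimizer $(\widehat Q,\widehat W)$ of (3.1), and $\|W^{(t)}-\widehat W\|_F\le C\rho^t$ with $\rho=(1+\kappa_H)/2$. Moreover,*
$$\|\widehat W-W_*\|_F+\frac{\|\widehat Q-Q_*\|_F}{\|Q_*\|_F}=O_P\big(D^{-1/2}+d^{-1/2}\big),\qquad \|\widehat W-W_*\|_{2,\infty}=o_P(L^{-1/2}).$$

*(b) If $\Lambda\le(1-\gamma_0)\tau_n$, then w.h.p. $(Q^{(t)},W^{(t)})$ is $n^{\delta/4}$-collapsed for all $t\ge3$.*

**Remark 1 (An example).** In the simulations of Fan et al. (2021), the groups are balanced, the partitions into $K\ge2$ communities are independent and uniform, and $B_m^0=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$ with $0<\alpha<1$. The projectors $\Pi_{*m}-\mathbf 1\mathbf 1^T/n$ are then asymptotically orthogonal to each other, which gives (A1). For $n^\delta\le L\le n^{1-\delta}$, the critical density is
$$p_c=\frac{MK}{(1-\alpha)\,nL}\sqrt{\frac{2\log n}{\log\log n}} .$$

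**Sketch of the proof.** The noise $\|\Delta\|$ may exceed the signal $\theta$ by a power of $n$, so it cannot be treated as a small perturbation. We show that $\Phi_A$ contracts as long as $\Delta$ is small *on the current eigenvectors*. To keep this property, we compare ALMA with $n+L$ auxiliary runs, each of which ignores one node or one layer. For part (b), a node of exceptional degree enters the first truncation. The next step puts large weight on the few layers that contain its edges, and (3.3) makes the damage permanent.

### 4.3 The threshold of the criterion

**Theorem 2.** *Let (A1)–(A4) hold and $\Lambda\ge(1+\gamma_0)\tau_n$. There are constants $c_1,C_1>0$ such that the following hold w.h.p.*

*(a) Let $\theta\le c_1$. Then every global minimizer of (3.1) is $(c_1/\theta)$-collapsed. For each $R\in[1,c_1/\theta]$ there is a start, depending on $A$, with $\|W^{(1)}-W_*\|_F\le CR\theta$, from which all iterates with $t\ge2$ are $R$-collapsed.*

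*(b) Let $\theta\ge C_1$. Then ALMA converges to one and the same limit from all starts with $\|W^{(1)}-W_*\|_F\le c_1$. No feasible pair with $\|W-W_*\|_F\le c_1$ has a smaller criterion than this limit. The tensor $\widehat P$ fitted by any global minimizer satisfies $\|\widehat P-P\|_F/\|P\|_F\le C/\theta+o(1)$.*

Thus, when $\theta\to0$ and Theorem 1(a) applies, ALMA is consistent and the estimator it was designed to compute is not. For every $L$ allowed by (A3), this happens over a range of densities whose endpoints differ by a power of $n$.

### 4.4 Consistency of between-layer and within-layer clustering

Apply $(1+\epsilon)$-approximate $K$-means, with each point assigned to its nearest center, to the rows of $\widehat W$ and to the rows of the $K_m$ leading eigenvectors of each $\widehat Q_m$.

**Corollary 1.** *Under the conditions of Theorem 1(a), w.h.p. no layer is misclassified. The fraction of misclassified nodes in each group is $O_P\big(1/(n\min(n,L)\,p)\big)$.*

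### 4.5 Discussion of theoretical guarantees

**Initialization.** Theorem 1 covers starts obtained from covariates or from an independent sample. It also covers any partition computed from $A$ that is exact w.h.p., since then $W^{(1)}=W_*$ w.h.p. In the assortative case, a standard construction in the spirit of Lyu et al. (2023) gives such a partition.

Suppose that the $B_m^0$ are positive definite, and that the $r$ nonzero singular values of $\Theta=[\Theta_1,\dots,\Theta_M]$ are at least $c_0\sqrt n$. Split the layers at random into halves, and sum each half. If $D\le\log^2n$, make the sum binary and delete the edges at nodes of degree above $2D$. Let $\widehat U$ consist of its $r$ leading eigenvectors, with rows of norm above $2c_0^{-1}\sqrt{M/n}$ set to zero. For $l$ in the other half, put $\widehat P_l=\widehat U\widehat U^TA_l\widehat U\widehat U^T$.

**Proposition 1.** *Under these conditions and (A1)–(A4), $\max_l\|\widehat P_l-P_l\|_F=o_P(np)$. Hence single linkage clustering of the $\widehat P_l$ recovers the groups exactly w.h.p., and the singular values of the $\widehat P_l$ identify their ranks.*

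**Scope.** Proposition 1 applies on both sides of $\tau_n$. So $\tau_n$ is a threshold of ALMA, and not an information-theoretic limit: below it, ALMA destroys a correct input. The negative results concern estimation of $(Q_*,W_*)$. We do not claim that a collapsed pair carries no information about any of the labels.

## 5 Comparison with existing results

For fixed $M$ and $K_m$, the known sufficient conditions are as follows.

| Method | Sparsity condition |
|---|---|
| ALMA (Fan et al., 2021) | $(n+L)p\gtrsim\log n$ and $\min(D,d)\gtrsim\log^6n$ |
| TWIST, with truncation (Jing et al., 2021) | $D\gtrsim\log^4n$, for $L\le n$ |
| Truncation and sample splitting (Lyu et al., 2023) | $\min(D,d)\gtrsim\log^6n$, for $L=O(n)$ |
| Tensor iteration in a more general model (Pensky, 2025) | $\min(D,d,\theta)\ge\operatorname{polylog}n$ |
| ALMA, Theorem 1, any $L$ in (A3) | $\min(D,d)/\log n\to\infty$ |
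| ALMA, Theorem 1, $L\le n^{1-\delta}$ | $\Lambda\ge(1+\gamma_0)\tau_n$, and this is sharp |

Fan et al. (2021) and Jing et al. (2021) allow $M$ and $K_m$ to grow, and Lyu et al. (2023) obtain the optimal error exponent for the layers. We do not pursue either direction.

The scale $\theta\asymp1$ also appears in Lei et al. (2024), as a low-degree computational barrier when the sum of the layers carries no signal. There, an exhaustive search over discrete labels succeeds below the barrier. Theorem 2 shows that global optimization of the continuous criterion (3.1) does not. Zhou and Zhu (2026) exhibit a failure of a different, block-constant least squares estimator. They and Lucca and Pesenti (2026) also obtain bounds without logarithmic factors for the norm of a sparse random tensor. Lemma 5 below is a bound of this kind, and we claim no novelty for it.

The value $\tau_n$ comes from the spectrum of a single sparse graph (Krivelevich and Sudakov, 2003; Benaych-Georges et al., 2019). What is new here is that the whole nonlinear iteration has this threshold. Auxiliary leave-one-out runs were used by Zhong and Boumal (2018) and Ma et al. (2020), and the row bound (6.8) follows Abbe et al. (2020). For tensor completion, Cai et al. (2022) use such runs with about $n^{3/2}$ observations, which corresponds to $\theta\gg1$. Ma and Xia (2024) analyze a single step from an independent start with $n\operatorname{polylog}n$ observations. Theorem 1(a) follows all iterations on the same data, with $o(n\log n)$ edges in total.

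## 6 Appendix

### 6.1 Proof of Theorem 1(a)

Define $\gamma$ by $1-4\gamma=1/(1+\gamma_0)$. For a matrix $Y$ with $n$ rows, define the seminorm
$$\psi(Y)=\theta^{-1}\max_{\|x\|=1}\|\Delta(x)Y\|_F\ \le\ \theta^{-1}\|\Delta\|\,\|Y\|_F. \tag{6.1}$$

#### Step 1: Deterministic analysis

Call a symmetric matrix $X$ *$\varepsilon$-regular* (for group $m$) if
$$\|X-Q_{*m}\|\le(1-\gamma)\sigma_m\qquad\text{and}\qquad\max_k\|(X-Q_{*m})\Pi_{*k}\|\le\varepsilon\theta .$$
Throughout this step, $\varepsilon$ is at most a sufficiently small constant. Put $\mathcal T_m(Y)=Y-(I-\Pi_{*m})Y(I-\Pi_{*m})$.

**Lemma 1.** *Let $X,X'$ be $\varepsilon$-regular and $H=X-X'$. Their rank $K_m$ truncations $Q,Q'$ are unique and have rank $K_m$. If $\Pi,\Pi'$ project onto their ranges, then*
$$\theta\|\Pi-\Pi'\|_F+\|Q-Q'\|_F\le C\|H\Pi'\|_F, \tag{6.2}$$
$$\|Q-Q'-\mathcal T_m(P(x))\|_F\le C\varepsilon\theta\|x\|+C\|(H-P(x))\Pi'\|_F\quad\text{for all }x\in\mathbb R^L. \tag{6.3}$$
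*In particular, $\theta\|\Pi-\Pi_{*m}\|_F+\|Q-Q_{*m}\|_F\le C\varepsilon\theta$.*

*Proof.* The $K_m$-th singular value of $X$ is at least that of $X\Pi_{*m}$, hence at least $\sigma_m-\varepsilon\theta$. The next one is at most $(1-\gamma)\sigma_m$. The same holds for $X'$. So $X_\perp=X-Q$ and the pseudoinverse $Q'^{+}$ satisfy $\|X_\perp\|\|Q'^+\|\le1-\gamma/2$.

Let $Z=(I-\Pi)\Pi'$. Then $X_\perp Z-ZQ'=(I-\Pi)H\Pi'$, so that
$$Z=\big(X_\perp Z-(I-\Pi)H\Pi'\big)Q'^+.$$
Taking norms in this identity, before and after multiplying it by $X_\perp$, gives
$$\theta\|Z\|_F\le C\|H\Pi'\|_F,\qquad \theta\|X_\perp Z\|_F\le C\|X_\perp H\Pi'\|_F .$$
Also $\|\Pi-\Pi'\|_F^2=2\|Z\|_F^2$. For $Y=Q-Q'$ we have
$$Y\Pi'=H\Pi'-X_\perp Z,\qquad \|(I-\Pi')Y(I-\Pi')\|_F\le C\theta\|\Pi-\Pi'\|_F^2 .$$
These two blocks determine the symmetric matrix $Y$, and (6.2) follows. The choice $X'=Q_{*m}$ gives the last claim.

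Next, $P(x)=\sum_k\langle w_{*k},x\rangle Q_{*k}$ and $X_\perp=(X-Q_{*m})-(Q-Q_{*m})$. Hence $\|X_\perp P(x)\|_F\le C\varepsilon\theta^2\|x\|$. It follows that $(Y-P(x))\Pi'$ is bounded in norm by the right side of (6.3). So is $(I-\Pi')Y(I-\Pi')$, because $\|\Pi-\Pi'\|_F\le C\varepsilon$. This proves (6.3) with $\Pi'$ in place of $\Pi_{*m}$ in $\mathcal T_m$. Changing the projector costs $C\varepsilon\theta\|x\|$. ∎

Let $A^{[l]}$ be the tensor $A$ with slice $l$ replaced by $P_l$. Let $A^{\langle i\rangle}$ have slices $J_iA_lJ_i$, where $J_i=I-e_ie_i^T$. On $\mathbb R^{L\times M}$, use the norm
$$\|Z\|_\Sigma^2=\|\Sigma^{1/2}W_*^TZ\|_F^2/\lambda_{\min}(\Sigma)+\|(I-W_*W_*^T)Z\|_F^2 .$$
It satisfies $\|Z\|_F\le\|Z\|_\Sigma\le C\|Z\|_F$.

**Lemma 2.** *Let $B$ be one of $A$, $P$, $A^{[l]}$, $A^{\langle i\rangle}$, and let $N=A-B$. Suppose that $z=\|W-W'\|_\Sigma\le\varepsilon$, and that $A(w_m)$ and $B(w'_m)$ are $\varepsilon$-regular for each $m$. Denote their truncations by $Q_m,Q'_m$ and the projectors by $\Pi_m,\Pi'_m$. Put $G=A\times Q$, $G'=B\times Q'$ and*
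$$\xi_1=\theta^{-1}\max_m\|N(w_m)\Pi'_m\|_F,\qquad \xi_2=\theta^{-2}\|N\times Q'\|_F .$$

*(a) $\|\Pi_m-\Pi_m'\|_F+\theta^{-1}\|Q_m-Q'_m\|_F\le C(1+\psi(\Pi'_m))z+C\xi_1$. If $\|\Delta\|z\le\varepsilon\theta$, one may replace $\psi(\Pi'_m)$ by $\psi(\Pi_m)$.*

*(b) If $\xi_1$, $\xi_2$ and all $\psi(\Pi_m),\psi(\Pi'_m)$ are at most $\varepsilon$, then for large $n$*
$$\|G-G'\|_F\le C\theta^2(z+\xi_1+\xi_2),\qquad \|\Phi_A(W)-\Phi_B(W')\|_\Sigma\le\rho z+C(\xi_1+\xi_2).$$

*Proof.* With $x=w_m-w_m'$, we have $A(w_m)-B(w'_m)=P(x)+(B-P)(x)+N(w_m)$. In all four cases,
$$\|(B-P)(x)\Pi'_m\|_F\le\theta\big(\psi(\Pi'_m)+n^{-1/2}\big)\|x\|.$$
This is immediate unless $B=A^{\langle i\rangle}$. In that case $J_i\Pi'_m=\Pi'_m$, so the matrix on the left equals $J_i\Delta(x)\Pi'_m-e_ie_i^TP(x)\Pi'_m$. Now (6.2) gives the first claim of (a). For the second, use $\psi(\Pi'_m)\le\psi(\Pi_m)+\theta^{-1}\|\Delta\|\|\Pi_m-\Pi'_m\|_F$ and absorb the last term.

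For (b), let $Y=Q-Q'$, so that $G-G'=P\times Y+\Delta\times Y+N\times Q'$. Since $Y_m=Y_m\Pi_m+\Pi'_mY_m(I-\Pi_m)$,
$$|\langle\Delta(v),Y_m\rangle|\le\theta\big(\psi(\Pi_m)+\psi(\Pi'_m)\big)\|v\|\|Y_m\|_F\quad\text{for all }v. \tag{6.4}$$
Together with (a), this bounds $\|G-G'\|_F$. Let $T$ be the tensor with slices $\mathcal T_m(P(w_m-w'_m))$, and let $\Gamma=Q_*\times T$. Then $P\times T=W_*\Gamma$, and (6.3) and (6.4) give
$$\|G-G'-W_*\Gamma\|_F\le C\theta^2\big((\varepsilon+n^{-1/2})z+\xi_1+\xi_2\big).$$

Put $G_*=P\times Q_*=W_*\Sigma$. Since $G-G_*=P\times(Q-Q_*)+\Delta\times Q$, the matrix $G$, and hence $G'$, lies within $C\varepsilon\theta^2$ of $G_*$. On this neighborhood, the first two derivatives of $\Pi_o$ are bounded by $C\theta^{-2}$ and $C\theta^{-4}$ in Frobenius norm.

Differentiating the polar decomposition shows that the derivative of $\Pi_o$ at $G_*$ sends $W_*\Gamma$ to $W_*V$, where $V$ is skew-symmetric and $\Sigma V+V\Sigma=\Gamma-\Gamma^T$. These are the normal equations for the projection of $T$ onto $\mathcal L_2$. Moreover, $T$ is the projection of $(P(w_m-w'_m))_m$ onto $\mathcal L_1$. Hence, as observed by Fan et al. (2021),
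$$\|\Sigma^{1/2}V\|_F\le\kappa_H\|\Sigma^{1/2}W_*^T(W-W')\|_F,$$
which means $\|W_*V\|_\Sigma\le\kappa_Hz$. The remaining terms are at most $C(\varepsilon+n^{-1/2})z+C(\xi_1+\xi_2)$. ∎

#### Step 2: Probabilistic estimates

We use the matrix Bernstein and Chernoff inequalities (Tropp, 2012), and three facts about the adjacency matrix $Y$ of a simple graph with independent edges whose probabilities lie between $cD/n$ and $D/n$. For $D=o(\log n)$, put $\ell=\log n/\log(D^{-1}\log n)$.

* **(F1)** (Le et al., 2017, Theorem 2.1.) W.h.p., if $Y'$ is obtained by deleting some edges at any set of at most $10n/D$ nodes, and $Y'$ has maximal degree $D'$, then $\|Y'-\mathbb EY\|\le C(\sqrt D+\sqrt{D'})$.
* **(F2)** (Benaych-Georges et al., 2019, Lemma 2.5 of the arXiv version.) Let $1\le D=o(\log n)$ and fix $x\in(0,1)$. Call a node heavy if its degree is at least $x\ell$. W.h.p., each heavy node has at most $C/x$ neighbors that are heavy or adjacent to another heavy node.
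* **(F3)** (Bandeira and van Handel, 2016.) $\mathbb E\|Y-\mathbb EY\|\le C(\sqrt D+\sqrt{\log n})$.

**Lemma 3.** *Let (A2)–(A4) hold, and let $Y=\sum_{l\in S}A_l$ for a nonrandom set $S$ of at least $cL$ layers. The following hold w.h.p.*

*(a) All $\deg(i)$ are at most $CD\omega$. Each layer has at most $Cd$ edges and maximal degree at most $C(1+\theta)$. Also $\|\Delta\|\le C\sqrt{D\omega\log n}$ and $\max_k\psi(\Pi_{*k})=o(1)$.*

*(b) Let $D\le(\log n)^{2/3}$ and fix $\varepsilon,\eta\in(0,1)$. The maximal degree of $Y$ is $(1+o(1))\ell$, and at most $n^{\varepsilon+o(1)}$ nodes have degree above $(1-\varepsilon)\ell$. Moreover $Y=Y_\star+Y_0$, where $Y_0$ is nonnegative and $\|Y_0-\mathbb EY\|\le\eta\sqrt\ell$. The graph $Y_\star$ consists of disjoint stars covering at most $n^{1-c(\eta)}$ nodes, and its largest star has $(1+o(1))\ell$ edges.*

*(c) $\|Y-\mathbb EY\|\le\tau_n+o(\tau_n+D)$.*

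*Proof.* (a) The bounds on $\deg(i)$ and on the numbers of edges follow from Bernstein's inequality. A degree within a layer reaches $k=\lceil C(1+\theta)\rceil$ with probability at most $(enp/k)^k\le L^{-k/2}$, which allows a union bound. The bound on $\|\Delta\|$ is the matrix Bernstein inequality for the $n\times nL$ matrix $[\Delta_1,\dots,\Delta_L]$, whose variance parameter is at most $D$.

To bound $\psi(\Pi_{*k})$, let $u$ be the normalized indicator of a community. The vectors $y_j=(\sum_{i\ge j}\Delta_l(j,i)u_i)_{l\le L}$ are independent, and $\mathbb Ey_jy_j^T\preceq pI$. When the degree bounds hold, $\|y_j\|^2\le v:=C(1+\theta)D\omega/n$. The matrix Chernoff inequality for $y_jy_j^T\mathbf 1\{\|y_j\|^2\le v\}$ gives
$$\theta^{-2}\Big\|\sum_jy_jy_j^T\Big\|\le C\theta^{-2}(np+v\log n)\le \frac CD+\frac{C(1+\theta)\,\omega\log n}{d}=o(1).$$
Here we used (A4) and $\theta/d=\sqrt L/n\le n^{-\delta/2}$. The sums over $i<j$ are treated in the same way.

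(b) For $D\le\log^2n$, a first moment bound shows that w.h.p. making $Y$ binary lowers each row sum by at most one. So removing multiplicities and loops changes $Y$ and $\mathbb EY$ by $O(1)$ in norm, and (F1)–(F3) apply.

For $k=\lceil x\ell\rceil$, a degree is at least $k$ with probability at most $(eD/k)^k=n^{-x+o(1)}$. Conversely, split the nodes into halves. The degrees from the first half into the second are independent, and each is at least $k$ with probability at least $(cD/k)^ke^{-CD}=n^{-x+o(1)}$. This proves the claims about degrees.

Let $Y_\star$ consist of the edges from heavy nodes to those neighbors that are not counted in (F2). These edges form disjoint stars, and the rest of the graph has degrees at most $x\ell+O(1)$. By (F1), $\|Y-Y_\star-\mathbb EY\|\le C(\sqrt D+\sqrt{x\ell})$. Since $D=o(\ell)$, it suffices to take $x$ small.

(c) If $D\le(\log n)^{2/3}$, part (b) gives the bound $(1+o(1))\sqrt\ell$. This is at most $(1+o(1))\tau_n$ when $D\le\tau_n\log\log n$, and is $o(D)$ otherwise. For larger $D$ the norm is $o(D)$, by (F3) if $D\le\log^2n$ and by the matrix Bernstein inequality if not. ∎

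#### Step 3: Induction along the iterations

Condition on the start. Work on the event that Lemma 3 holds for the true groups, for the groups of the start, and for $S=[L]$. Since $\tau_n\le(1-4\gamma)\sqrt{L_m}\,\sigma_m$, for small $h$ we have
$$\|\Delta(w_{*m})\|,\ \|\Delta(w^{(1)}_m)\|\le(1-3\gamma)\sigma_m,\qquad \|\bar A\|+\|\Delta\|\le C\theta\sqrt L,\qquad \max_l\|\Delta_l\|=o(\theta\sqrt L). \tag{6.5}$$
The second bound uses (2.1). The third uses $\|\Delta_l\|\le C(1+\theta)=o(D)$.

Define the seminorms $\psi_l$ by
$$\psi_l(Y)^2=\theta^{-2}\sum_{i,j}A_l(i,j)\deg(j)\|Y_i\|^2 .$$
We claim that
$$\psi(Y)\le\|Y\|_F+\max_l\psi_l(Y),\qquad \psi_l(Y)\le C\sqrt L\,\|Y\|_F. \tag{6.6}$$
By Cauchy–Schwarz, row $j$ of $A(x)Y$ has squared norm at most $\deg(j)\sum_{l,i}A_l(i,j)x_l^2\|Y_i\|^2$. Summing over $j$ gives the first bound. For the second, $\deg(j)\le\|\bar A\|^2\le CD^2$, because $\bar A$ has integer entries. By Lemma 3(a), it follows that $\sum_jA_l(i,j)\deg(j)\le C(D^2+\theta D\omega)\le CD^2=C\theta^2L$.

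Let $s=C_2\omega$ and $\mu=e^{2s}$, where $C_2$ is a large constant. By (A4) and Lemma 3(a),
$$\mu^2\omega\log n=o(d),\qquad (\theta+\|\Delta\|)\,\mu/\sqrt n=o(\theta). \tag{6.7}$$

We also need a scalar bound. Let $\zeta_e$ be independent Bernoulli variables, $y_e\in[0,\bar y]$ fixed weights, and $\lambda>0$. With probability at least $1-n^{-10}$,
$$\sum_e\zeta_ey_e\le\lambda^{-1}\Big(e^\lambda\sum_ey_e\,\mathbb E\zeta_e+10\,\bar y\log n\Big). \tag{6.8}$$
This is Chernoff's bound, since $e^{\lambda y/\bar y}-1\le e^\lambda y/\bar y$.

Run ALMA from $W^{(1)}$ on every $A^{[l]}$ and every $A^{\langle i\rangle}$. The first run is independent of layer $l$, and the second is independent of the edges at node $i$. Let
$$a_t=\|W^{(t)}-W_*\|_\Sigma,\quad b_t=\sqrt L\max_l\|W^{(t)}-W^{(t),[l]}\|_\Sigma,\quad g_t=\sqrt n\max_i\|W^{(t)}-W^{(t),\langle i\rangle}\|_\Sigma .$$
For a small constant $\eta$, we prove by induction for $t\le T=\lceil\log^2n\rceil$ that
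$$a_t,b_t\le\eta,\quad g_t\le\mu,\quad \|W^{(t)}\|_{2,\infty}\le2\|W_*\|_{2,\infty},\quad \|A(w^{(t)}_m)-Q_{*m}\|\le(1-2\gamma)\sigma_m\ \ \forall m. \tag{6.9}$$
At $t=1$, this follows from (6.5) for small $h$, since $a_1\le C\sqrt h$ and $b_1=g_1=0$.

Below, the constants $C$ do not depend on $C_2$ or $\eta$, and the $o(1)$ terms are uniform in $t,m,i,l$. We apply (6.8) and Bernstein's inequality to $O(n^2\log^3n)$ sums in all. Each time we condition on the edges seen by an auxiliary run, so that the weights are fixed. Bounds on the weights are substituted afterwards. Hence all these inequalities hold together w.h.p.

Assume (6.9) and drop the index $t$. For the truncations at this step, put
$$u=\max_m\psi(\Pi_m),\qquad \nu=\max_{m,i}\|\Pi_m-\Pi_m^{\langle i\rangle}\|_F,\qquad \chi=\sqrt L\max_{m,l}\|\Pi_m-\Pi_m^{[l]}\|_F .$$

**(i) Regularity.** Since $A(w_m)-Q_{*m}=P(w_m-w_{*m})+\Delta(w_m)$, the matrix $A(w_m)$ is $(a_t+o(1))$-regular. By (6.5), $A^{[l]}(w_m^{[l]})$ differs from it by at most $(Cb_t+o(1))\theta$ in norm. By (6.7), $A^{\langle i\rangle}(w^{\langle i\rangle}_m)$ differs from $J_iA(w_m)J_i$ by $o(\theta)$. Also $\|J_i\Pi_{*k}-\Pi_{*k}\|\le C/\sqrt n$. So all these matrices are $C\eta$-regular, and the second form of Lemma 2(a) applies to both kinds of auxiliary run.

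**(ii) Leaving out a node.** Row $i$ of $\Pi_m^{\langle i\rangle}$ vanishes. Hence $\|\Pi_m\|_{2,\infty}\le\nu$ and $\|\Pi_m^{\langle i\rangle}\|_{2,\infty}\le2\nu$. For the same reason, $\xi_2=0$ and $N(w_m)\Pi_m^{\langle i\rangle}=e_ie_i^TA(w_m)\Pi^{\langle i\rangle}_m$. By (6.8) with $\lambda=s$,
$$\xi_1\le\frac CD\max_m\sum_j\bar A(i,j)\|(\Pi_m^{\langle i\rangle})_j\|\le\frac Cs\Big(\frac{e^s}{\sqrt n}+\omega\nu\Big)\le\frac C{C_2}\Big(\frac\mu{\sqrt n}+\nu\Big). \tag{6.10}$$
Insert this in Lemma 2(a). For large $C_2$ the term with $\nu$ is absorbed, and
$$\nu\le C(1+u)\mu/\sqrt n,\qquad\text{so that}\qquad \phi:=\nu\sqrt{n\omega\log n/d}=o(1)(1+u). \tag{6.11}$$

**(iii) Leaving out a layer.** Let $\bar\nu\in[2\nu,4\nu)$ be a power of two. There are $O(\log n)$ possible values, and the union bound covers all of them. Fix $m$ and $l$. Let $\widetilde\Pi$ be $\Pi_m^{[l]}$ with its rows of norm above $\bar\nu$ set to zero. For each fixed value of $\bar\nu$, it is independent of $A_l$. Since $\|\Pi_m\|_{2,\infty}\le\bar\nu/2$, a comparison row by row gives $\|\widetilde\Pi-\Pi_m\|_F\le\chi/\sqrt L$.

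Let $\deg^{[l]}(j)$ be the degree of $j$ over the layers other than $l$, so that $\deg(j)\le D+\deg^{[l]}(j)$. Apply (6.8), with $\lambda=1$, to the entries of $A_l$ with weights $(D+\deg^{[l]}(j))\|(\widetilde\Pi-\Pi_{*m})_i\|^2$. Since $\sum_j\deg(j)\le CnD$ and $\nu\ge n^{-1/2}$, we obtain
$$\psi_l(\widetilde\Pi-\Pi_{*m})\le C\big(\|\widetilde\Pi-\Pi_{*m}\|_F+\phi\big). \tag{6.12}$$
Cauchy–Schwarz and (6.8) with weights $\|\widetilde\Pi_i\|^2$ likewise give
$$\|A_l\widetilde\Pi\|_F^2\le C(1+\theta)\sum_{i,j}A_l(i,j)\|\widetilde\Pi_i\|^2\le C(1+\theta)\,np\,(1+\phi^2).$$
Now $(1+\theta)np=o(\theta^2)$ and $\|P_l\|_F\le\theta/\sqrt L$. With the last bound in (6.5), this yields
$$\|\Delta_l\widetilde\Pi\|_F+\|\Delta_l\Pi^{[l]}_m\|_F\le o(\theta)(1+\phi+\chi). \tag{6.13}$$
For this run, $N(w_m)=W(l,m)\Delta_l$. Lemma 2(a), (6.11) and (6.13) therefore give
$$\chi\le(Cb_t+o(1))(1+u). \tag{6.14}$$

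**(iv) The noise is small on the current eigenvectors.** By (6.6) and (6.12), then by Lemma 1, (6.11) and (6.14),
$$u\le\max_m\big(\psi(\Pi_{*m})+C\|\Pi_m-\Pi_{*m}\|_F\big)+C\chi+C\phi\le Ca_t+(Cb_t+o(1))(1+u).$$
For small $\eta$, this gives $u\le C\eta$. Consequently $\phi=o(1)$, $\nu\le C\mu/\sqrt n$ and $\chi\le Cb_t+o(1)$. By (6.1), (6.5) and (6.7), also $\psi(\Pi_m^{[l]})$ and $\psi(\Pi^{\langle i\rangle}_m)$ are at most $C\eta$.

**(v) The next iterate.** We apply Lemma 2(b) three times.

For $B=P$ and $W'=W_*$, we have $\xi_1+\xi_2\le C\max_k\psi(\Pi_{*k})$. Hence $a_{t+1}\le\rho a_t+o(1)$.

For $B=A^{\langle i\rangle}$, the bound (6.10) gives $g_{t+1}\le\rho\mu+C\mu/C_2\le\mu$.

For $B=A^{[l]}$, the bound (6.13) gives $\xi_1=o(L^{-1/2})$. To bound $\xi_2$, let $\widetilde Q=\widetilde\Pi Q_m^{[l]}\widetilde\Pi^T$, whose entries are at most $C\theta\nu^2$. Bernstein's inequality and (6.13) give, respectively,
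$$|\langle\Delta_l,\widetilde Q\rangle|\le C\theta\big(\sqrt{p\log n}+\nu^2\log n\big)=o(\theta^2/\sqrt L),$$
$$|\langle\Delta_l,Q_m^{[l]}-\widetilde Q\rangle|\le C\theta\,\|\Pi_m^{[l]}-\widetilde\Pi\|_F\big(\|\Delta_l\Pi_m^{[l]}\|_F+\|\Delta_l\widetilde\Pi\|_F\big)=o(\theta^2/\sqrt L).$$
So $\xi_2=o(L^{-1/2})$, and $b_{t+1}\le\rho b_t+o(1)$.

It remains to bound the rows. We have
$$(G-G_*)(l,m)=\langle P_l,Q_m-Q_{*m}\rangle+\langle\Delta_l,Q_m^{[l]}\rangle+\langle\Delta_l,Q_m-Q_m^{[l]}\rangle .$$
By Lemma 1, the two preceding displays, (6.4) and Lemma 2(a), this is at most $(Ca_t+Cb_t+o(1))\theta^2/\sqrt L$ in modulus. Also $\|(G^TG)^{-1/2}-\Sigma^{-1}\|\le(Ca_t+o(1))\theta^{-2}$, by Lemma 2(b) with $B=P$. Therefore
$$\sqrt L\,\|W^{(t+1)}-W_*\|_{2,\infty}\le C(a_t+b_t)+o(1). \tag{6.15}$$
For small $\eta$, this implies the third condition in (6.9). It implies the fourth as well, because
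$$\|A(w)-Q_{*m}\|\le\|\Delta(w_{*m})\|+\|w-w_{*m}\|_\infty\|\bar A\| .$$
The induction is complete.

#### Step 4: Passage to the limit

Lemma 2(b) with $B=A$ gives $\|W^{(t+1)}-W^{(t)}\|_\Sigma\le2\eta\rho^{t-1}$ for $t\le T$. At $t=T$ this is $o(1/L)$. The recursions for $a_t$ and $b_t$, with (6.15), give $\sqrt L\|W^{(T)}-W_*\|_{2,\infty}=o(1)$.

Let $\mathcal B$ be the set of $W$ with orthonormal columns and $\|W-W^{(T)}\|_\Sigma\le1/L$. By (6.5), Lemma 2(a) and (6.1), the matrices $A(w_m)$ are $C\eta$-regular and $\psi(\Pi_m)\le C\eta$ throughout $\mathcal B$. So $\Phi_A$ is a $\rho$-contraction on $\mathcal B$, and it maps $\mathcal B$ into itself. The iterates converge at rate $\rho$ to its fixed point $\widehat W$, which is within $o(1/L)$ of $W^{(T)}$. This proves the row bound. Every run started in $\mathcal B$ converges to $\widehat W$ and never increases the criterion, so the limit is a local minimizer.

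Finally, apply Lemma 2 to $(A,\widehat W)$ and $(P,W_*)$. Since $\psi(\Pi_{*m})=o(1)$,
$$(1-\rho-o(1))\|\widehat W-W_*\|_\Sigma\le C\theta^{-1}\max_m\|\Delta(w_{*m})\Pi_{*m}\|_F+C\theta^{-2}\|\Delta\times Q_*\|_F .$$
The two terms have second moments at most $Cnp/\theta^2=C/D$ and $CLp/\theta^2=C/d$. Lemma 2(a) transfers this rate to $\widehat Q$ and to its projectors. ∎

### 6.2 Proof of Theorem 1(b)

Put $\bar\theta=\theta+\|\bar A\|/\sqrt L$.

**Lemma 4.** *There is a constant $C_3$ with the following property on the event of Lemma 3(a). Let $Q=Q(W')$ for some feasible $W'$, and let $W$ maximize $\langle W,A\times Q\rangle$. If $\|Q\|_F\ge C_3R\bar\theta$, then $(Q,W)$ is $R$-collapsed.*

*Proof.* The first condition holds since $\|Q_*\|_F\le\theta$. For the second, $Q_m=\Pi_mA(w'_m)$ for a projector $\Pi_m$. Hence
$$|\langle Q_m,Q_{*k}\rangle|\le\|A(w'_m)\Pi_{*k}\|_F\|Q_{*k}\|_F\le C\theta^2.$$
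For the third, write $A\times Q=WH$ with $H$ positive semidefinite. Then $\operatorname{Tr}H\ge\langle W',A\times Q\rangle=\|Q\|_F^2$. The entries of $W_*^TWH$ are $\langle A(w_{*k}),Q_m\rangle$, and by (2.1) they are at most $C\bar\theta\|Q\|_F$ in modulus. The leading unit eigenvector $v$ of $H$ therefore satisfies $\|W_*^TWv\|\le C\bar\theta/\|Q\|_F$. ∎

By Lemma 4 and (3.3), it suffices to prove that $\|Q^{(3)}\|_F\ge C_3n^{\delta/4}\bar\theta$.

Here $D\le C\tau_n$ and $\ell\ge\tau_n^2/2$. Moreover, $\ell=(1+o(1))\tau_n^2$ if $D\ge\tau_n/\log\log n$. In all cases, $\Lambda\le(1-\gamma_0+o(1))\sqrt\ell$. Lemma 3(c) gives $\|\bar A\|\le C\sqrt\ell$, and so
$$\bar\theta+\|Q^{(2)}\|_F\le C\sqrt{\ell/L}. \tag{6.16}$$

Let $m$ attain the minimum in $\Lambda$, and let $K=K_m$. Let $S$ be the $m$-th group of the start and $Y=\sum_{l\in S}A_l$. The $K$-th singular value of $\mathbb EY$ is at most $\Lambda+hD$. Choose $h$ and $\varepsilon\le\delta/8$ so small that its square is at most $(1-2\varepsilon)\ell$. Write $Y=Y_\star+Y_0$ as in Lemma 3(b), with $\eta$ much smaller than $\varepsilon$.

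Let $I\subset S$ consist of the layers that contain an edge at a node whose degree in $Y$ exceeds $(1-\varepsilon)\ell$. Then $|I|\le n^{2\varepsilon}$. Put $Y^\circ=Y-\sum_{l\in I}A_l$, and let $f(X)$ be the sum of the $K$ largest squared singular values of $X$. We claim that
$$f(Y)-f(Y^\circ)\ge\varepsilon\ell/2. \tag{6.17}$$

Write $\sum_{l\in I}A_l=Z_\star+Z_0$, where $Z_\star$ is the entrywise minimum of this sum and $Y_\star$. Then $0\le Z_0\le Y_0$ entrywise. The matrix $Z_0$ is supported on a set $U$ of at most $Cn^{2\varepsilon}d\le n^{1-\delta/2}$ nodes. Its norm is at most that of the restriction of $Y_0$ to $U$, so
$$\|Z_0\|\le\eta\sqrt\ell+D|U|/n=\eta\sqrt\ell+o(1).$$

Let $E$ be $\mathbb EY$ with the rows and columns covered by $Y_\star$ set to zero. Then $\|E-\mathbb EY\|_F=o(1)$. Thus, up to errors of norm at most $3\eta\sqrt\ell$, the matrices $Y$ and $Y^\circ$ equal the direct sums $E+Y_\star$ and $E+(Y_\star-Z_\star)$. These errors change $f$ by at most $C\eta\ell$.

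A star with $k$ edges has the nonzero singular values $\sqrt k,\sqrt k$. Passing from $Y_\star$ to $Y_\star-Z_\star$ deletes every star with more than $(1-\varepsilon)\ell$ edges, and can only shrink the others. So the $K$-th squared singular value of the second direct sum is at most $(1-\varepsilon)\ell$. In the first direct sum, we can match the other $K-1$ singular values without using a deleted star, and then add the largest star, which contributes $(1+o(1))\ell$. This proves (6.17).

Let $\widetilde Q=\sqrt{|S|}\,Q^{(2)}_m$, a best rank $K$ approximation of $Y$. Since $f(X)=\max_{\operatorname{rank}V\le K}(2\langle X,V\rangle-\|V\|_F^2)$,
$$f(Y^\circ)\ge f(Y)-2\sum_{l\in I}\langle A_l,\widetilde Q\rangle .$$
By (6.17), the last sum is at least $\varepsilon\ell/4$. Hence column $m$ of $A\times Q^{(2)}$ has norm at least $\varepsilon\ell/(4\sqrt{|I|L})$. By (3.3) and (6.16),
$$\|Q^{(3)}\|_F\ge c\,n^{-\varepsilon}\sqrt\ell\ \ge\ c\,n^{-\varepsilon}\sqrt L\,\bar\theta\ \ge\ c\,n^{3\delta/8}\,\bar\theta .\qquad∎$$

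### 6.3 Proof of Theorem 2

(a) By Lemma 3(c), $\bar\theta\le C\theta$. A global minimizer maximizes $\|Q(W)\|_F$. Taking $w_1=e_l$ for a nonempty layer $l$ shows that this maximum is at least $1$. Lemma 4 gives the first claim.

For the second, w.h.p. there are $l,l'\in\mathcal S_1$ with $A_l\ne A_{l'}$. The vector $v=(e_l-e_{l'})/\sqrt2$ is orthogonal to the columns of $W_*$, and $\|A(v)\|\ge1/\sqrt2$. Replace $w_{*1}$ by $\sqrt{1-x^2}\,w_{*1}+xv$, where $0<x\le1$. The resulting start is within $2x$ of $W_*$, and $\|Q^{(2)}\|_F\ge x/\sqrt2-C\theta$. Take $x=C'R\theta$ with $C'$ large, which is at most $1$ if $c_1$ is small. Then apply (3.3) and Lemma 4.

(b) We use the following bound, proved in Section 6.4.

**Lemma 5.** *Under (A3), w.h.p. $\|\Delta\|\le C+o(\theta)$.*

For large $C_1$, the ratio $\|\Delta\|/\theta$ is therefore as small as we wish. By (6.1), Lemma 2(b) applies throughout the ball $\|W-W_*\|_\Sigma\le\eta$, with $B=A$ and with $B=P$. So $\Phi_A$ maps this ball into itself and contracts it. Since ALMA never increases the criterion, the fixed point minimizes it over the ball.

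For a global minimizer,
$$\|\widehat P-P\|_F^2\le2\langle\Delta,\widehat P-P\rangle\le C\|\Delta\|\|\widehat P-P\|_F,$$
because $\widehat P-P$ has bounded Tucker ranks. Lemma 5 completes the proof. ∎

### 6.4 Proofs of auxiliary statements

*Proof of Lemma 5.* Splitting the slices into triangular parts, we may assume that all entries of $A$ are independent. Put $\bar n=n+L$, and note that $\theta\ge\bar np\,n^{\delta/2}/2$.

Suppose first that $\bar np>n^{-\delta/4}$. Theorem 2.1 of Zhou and Zhu (2021) states that an $\bar n\times\bar n\times\bar n$ Bernoulli tensor with largest mean $q\ge\log\bar n/\bar n$ deviates from its expectation by at most $C\sqrt{\bar nq}\log\bar n$ w.h.p. After padding, this gives $\|\Delta\|\le C\sqrt{\bar np+\log n}\,\log n=o(\theta)$.

Now let $\bar np\le n^{-\delta/4}$. It suffices to bound $\sum\Delta_l(i,j)x_ly_iz_j$ for nonnegative vectors of norm at most one, whose entries have $\lceil10\log_2n\rceil$ binary digits. Expanding in these digits writes $x\otimes y\otimes z$ as a combination of indicators of $O(\log^3n)$ boxes, where a box of volume $v$ has coefficient at most $v^{-1/2}$. By Bernstein's inequality and a union bound, w.h.p. the sum of $\Delta$ over every box with volume $v$ and longest side $k$ is at most
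$$C\big(\sqrt{pvk\log n}+k\log n\big)$$
in modulus.

Call a box thin if $v/k\le\bar n\log^{10}n$. Every other box contributes $O(\log^{-4}n)$. On a thin box, $P$ contributes at most $p\sqrt v\le p\bar n\log^5n$. It remains to bound $\sum_{\mathcal H}x_ly_iz_j$, where $\mathcal H$ is the set of nonzero entries of $A$ that lie in thin boxes. We regard $\mathcal H$ as a three-partite hypergraph.

Fix $k$ vertices and their digits; there are at most $n^{13k}$ choices. Restrict all boxes to these vertices, and keep those whose restriction has volume at most $k\bar n\log^{10}n$. This collection is determined by the choice, and it includes all thin boxes. Its expected number of nonzero entries is at most $kn^{-\delta/8}$. For a large constant $q$, Chernoff's bound and a union bound show that w.h.p., for all $x,y,z$ and $k$, any $k$ vertices span at most $qk$ edges of $\mathcal H$.

By Hall's theorem, each edge of $\mathcal H$ can be assigned to one of its vertices so that no vertex receives more than $q$ edges. Also, w.h.p. every fiber of $A$ has at most $q$ nonzero entries. Summing over the edges assigned to their first vertex,
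$$\sum x_ly_iz_j\le\Big(\sum x_l^2\Big)^{1/2}\Big(\sum y_i^2z_j^2\Big)^{1/2}\le q .$$
The other two classes of edges obey the same bound. ∎

*Proof of Corollary 1.* The $K$-means cost for the rows of $\widehat W$ is $o_P(1)$. Each group has at least $c_0L$ layers, so each of the $M$ distinct rows of $W_*$ is within $o_P(L^{-1/2})$ of a center. These rows are at least $L^{-1/2}$ apart. By the row bound in Theorem 1(a), every layer is assigned correctly w.h.p.

For the nodes, Step 4 bounds the eigenvector error, up to rotation, by $O_P(D^{-1/2}+d^{-1/2})$. Distinct rows of the true eigenvector matrix are at least $n^{-1/2}$ apart. By Lemma 5.3 of Lei and Rinaldo (2015), the misclassified fraction is at most a constant times the squared error. ∎

*Proof of Proposition 1.* W.h.p. each half contains at least $cL$ layers of every group. Its expected sum then has the same range as $\Theta$, and its $r$-th eigenvalue is at least $cD$. The processed sum is within $o_P(D)$ of this matrix, by (F1) if $D\le\log^2n$ and by the matrix Bernstein inequality otherwise.

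By the Davis–Kahan theorem, the eigenvectors are within $o_P(1)$ of an orthonormal basis of this range. The rows of that basis have norm at most $c_0^{-1}\sqrt{M/n}$, so setting the long rows to zero does not increase the error. Since $\widehat U$ is independent of the other half, Bernstein's inequality gives, w.h.p. for all $l$ in that half,
$$\|\widehat U^T\Delta_l\widehat U\|_F\le C\big(\sqrt{p\log n}+n^{-1}\log n\big)=o(np).$$
This proves the bound. By (A1) and (A2), matrices $P_l$ from different groups are at least $cnp$ apart, and their nonzero singular values are at least $cnp$. ∎
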